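# Crossover: Secret Routing Verifies Pipeline Parallel Training at a Cost Quadratic in Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized pipeline parallel training, a gradient is the joint work of $p$ untrusted machines. If a fraction $\gamma$ of each stage is malicious, only a $(1-\gamma)^p$ fraction of routes is clean. We determine the cost of training in this setting without duplicating computation, when each stage has $d$ volunteers and one trusted worker. Our protocol, Crossover, secretly exchanges microbatches between neighboring pipelines and decodes the exchanges as a fingerprinting code. It tolerates a colluding majority at every stage, allows privately randomized layers, and needs no Lipschitz bound on them. For small $\varepsilon$, it finds an $\varepsilon$-stationary point of an $L$-smooth loss with initial gap $\Delta$ and gradient variance $\sigma^2$ in

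$$O\Big(\frac{L\Delta\sigma^2}{d\varepsilon^4}\Big)+\tilde O\Big(\frac{(1+\gamma p)^2\sigma^2}{\varepsilon^2}\Big)$$

rounds. The first term is the optimal attack-free rate. For deep pipelines we prove a matching lower bound: up to logarithms, the quadratic term is necessary until it exceeds the cost of using the trusted workers alone. If routes are public, the same lower bound holds with an exponential in place of the quadratic.

## 1 Introduction

Large language models can be trained on machines contributed by volunteers (Ryabinin et al., 2023). The model does not fit on one such machine, so data parallelism (DP), which divides the samples, is combined with pipeline parallelism (PP), which divides the layers.

The two axes pose different security problems. In DP, each gradient has one author, and robust aggregation can rely on most gradients being correct. In PP, one worker can spoil the work of all the others on its route. Almost every gradient of a deep pipeline may then be wrong, and the stage where an error becomes visible need not be the stage that caused it.

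Dolatabadi et al. (2026) set out to secure this axis without recomputation. Their method, Sentinel, compares inter-stage signals with moving averages. Their analysis guarantees convergence to a neighborhood of stationarity, whose radius is proportional to the detection threshold times a product of per-stage Lipschitz constants. It leaves open whether exact convergence at full parallel speed is possible at a cost polynomial in depth.

This paper answers that question using two features of their deployment that play no part in their analysis. The model owner keeps a trusted worker at each stage (their App. A, Q4), and trusted nodes route microbatches at random. They identify random routing as a hazard, because it spreads corruption (their App. G). We show that it can instead locate the source of corruption. Exchanging two honest workers changes nothing that the adversary can observe. Any correlation between a secret exchange and the returned gradients therefore implicates one of the two exchanged workers, whatever happens at the other stages.

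Our contributions are the following.

- **Verified gradients for any optimizer.** After a burn-in quadratic in $\gamma p$, the average gradient error is within an arbitrarily small relative margin of the standard bound for a system that knows all the honest workers (Theorem 3.1).
- **The minimax round complexity.** We give upper and lower bounds that match for deep pipelines, up to constants in the leading term and logarithms in the overhead (Theorem 3.2).
- **The need for secrecy.** Revealing the routes makes the dependence on depth exponential, even with trusted workers (Theorem 3.3).

## 2 Problem Statement

### 2.1 Threat Model

The loss $F$ has an $L$-Lipschitz gradient and satisfies $F(0)-\inf F\le\Delta$. The network has $p$ stages. Each stage has $d$ *volunteers* and one worker known to be honest, its *anchor*. A trusted *verifier* holds the parameters and relays all messages.

A *route* consists of one worker from each stage. In one *round*, the verifier announces parameters $\theta$, chooses up to $d+1$ disjoint routes, and sends a fresh i.i.d. microbatch forward and backward along each. Every worker returns its block of the parameter gradient, and these blocks together form the route's *output*. No microbatch is processed twice. The verifier sees every message and knows the problem constants and dimensions. It has no other access to the stage maps.

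> **Definition 2.1 (Anchored threat model).**
>
> 1. Before training, the adversary corrupts at most $\gamma d$ volunteers in each stage, where $\gamma<1$.
> 2. Honest workers of the same stage apply the same rule. The rule treats microbatches separately and may use fresh private randomness. An all-honest route has output $g$ with $\mathbb Eg=\nabla F(\theta)$ and $\mathbb E\|g-\nabla F(\theta)\|^2\le\sigma^2$.
> 3. Malicious workers collude and may send arbitrary activations, activation gradients and parameter gradients. Missing or malformed messages are replaced by zero.
> 4. The adversary is computationally unbounded and knows the instance and the protocol. It observes $\theta$ and the messages delivered to its workers. Delivery is synchronous, and the verifier attaches no routing information.

Let $T^*$ be the least number of rounds in which some protocol, for every instance and adversary, outputs $\theta$ with $\|\nabla F(\theta)\|\le\varepsilon$ with probability at least $2/3$. The symbols $c,C$ denote positive absolute constants.

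## 3 Fingerprint-based Verification of Workers

### 3.1 Proposed Method

Crossover answers a sequence of gradient queries. It takes a failure probability $\delta\in(0,1)$, a slack $\alpha$ such that $1/\alpha\ge20$ is an integer, and a batch size $B$ divisible by $1/\alpha$. It has four components.

**Lanes and disputes.** An anchor can be compared with only one volunteer at a time. We therefore compare pipelines along a tree. Let

$$K_0=\Big\lceil\frac{2\ln(4pd/\delta)}{\alpha^2(1-\gamma)}\Big\rceil,\qquad K=\begin{cases}K_0&K_0\le\alpha d,\\ d&\text{otherwise,}\end{cases}\qquad k=\lceil(1-\alpha)(1-\gamma)K\rceil .$$

Independently in each stage, form $\lfloor d/K\rfloor$ disjoint random groups of $K$ volunteers, numbered from 1. The anchor is group 0.

A *lane* is a pipeline whose positions are to be staffed by workers. The anchors staff lane 0, the *leader* of group 0. Each group number $a\ge1$ owns $k$ lanes, one of which is its leader. All $k$ are children of the leader of group $\lfloor a/2\rfloor$.

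This defines a tree on lanes $0,\dots,m$, where

$$(1-\alpha)^2(1-\gamma)d\le m=k\lfloor d/K\rfloor\le d .$$

Its degree is at most $2k+1$, and its depth $D$ is at most $1+\log_2d$. Write $j^-$ for the parent of lane $j$, and call $\{j^-,j\}$ *edge $j$*. Let $\mathcal T_j$ be the subtree rooted at $j$, and let $n_j=|\mathcal T_j|$.

The verifier maintains an initially empty list of pairs of workers *in dispute*. Before each query, it staffs the lanes at every stage with distinct workers from the corresponding groups, so that no edge joins a disputed pair. If this is impossible, it aborts.

Let $I\ge0$ be the least integer with $\alpha^{-2I}\ge m$. The remaining parameters are

$$
\begin{aligned}
&\nu=\frac{\sigma}{\sqrt{(1-\alpha)mB}},&&b_i=B\alpha^{-2i},&&\lambda_i=(I+1)m\nu\alpha^{2i-2},\\
&r_i=2\nu\alpha^i,&&\rho_i=\frac{\alpha^{2i+1}}{I+1},&&q=\frac{\alpha^2}{(I+1)(D+1)(2k+1)},\\
&\Lambda=\ln\frac{24(I+1)mDp}{\alpha^3},&&P=12K\gamma p+\log_2\frac{4d}{\delta},&&\kappa=\frac1{18\Lambda DP},
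\end{aligned}
$$

and $W^*=2(I+1)mpK^2/\delta$.

**Probes with secret exchanges.** A *probe at level $i\in\{0,\dots,I\}$* has four steps.

1. Run lane 0 alone for $\alpha b_i$ rounds. Let $\bar g$ be its mean output.
2. Mark each edge independently with probability $q/(1+q)$, and let $S$ be the marked set. A marked edge is *tested* if it touches no other marked edge.
3. For each tested edge $j$, draw $\tau_j$ uniformly from $[0,1]$. Then draw independent bits $z_{j,1},\dots,z_{j,p}$ of mean $\pi_j=(1+e^{-\Lambda(2\tau_j-1)})^{-1}$.
4. Run streams $0,\dots,m$, each containing $b_i$ microbatches. Stream $j$ follows lane $j$, except that streams $j$ and $j^-$ exchange workers at stage $s$ when edge $j$ is tested and $z_{j,s}=1$.

Let $g_j$ be the mean output of stream $j$. Let $y_j$ be the projection of $(g_j-\bar g)/\lambda_i$ onto the unit ball.

For any edge set $S'$, let $A(S')$ be the set of lanes whose path to the root contains no endpoint of an edge in $S'$. Define

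$$G(S')=\mathbf 1\{|A(S')|\ge(1-\alpha)m\},\qquad v(S')=\bar g+\frac{\lambda_i}{|A(S')|}\sum_{j\in A(S')}y_j,$$

$$w_j(S')=G(S')\,\frac{m\,|A(S')\cap\mathcal T_j|}{2n_j|A(S')|}\in[0,1].$$

If $A(S')$ is empty, set $v(S')=\bar g$ and $w_j(S')=0$. The probe returns $v_i=v(S)$ and $G_i=G(S)$.

**A ladder of batch sizes.** Larger batches, run occasionally, indicate the direction in which a smaller batch is wrong. For each query, secretly draw $J\in\{0,\dots,I+1\}$ with $\Pr(J\ge i)=\rho_i$ for $1\le i\le I+1$. Run levels $0,\dots,J$ in order, at the queried parameters.

Level $I+1$ is special: $v_{I+1}$ is the mean of $b_{I+1}$ outputs of lane 0 alone, and $G_{I+1}=1$. The query is *answered* with $v_0$ if $G_0=1$, and is skipped otherwise.

Put $\psi_i(x)=x/\max\{\|x\|,r_i\}$. The test direction at level $i$ is

$$U_i(v)=G_{i-1}\psi_{i-1}(v-v_{i-1})+G_{i+1}\psi_i(v-v_{i+1}),$$

where a term that refers to a nonexistent level is omitted.

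**Betting on the exchange bits.** The verifier keeps an account, initially 1, for each level, edge, stage and pair of workers that could staff that edge at that stage. After a query, for each level $i<J$ and each edge $j$ tested at that level, it sets $S'=S\setminus\{j\}$ and computes

$$Y_j=w_j(S')\Big(\langle y_{j^-},U_i(v(S'))\rangle+\beta_j(\tau_j)\|y_{j^-}\|^2\Big),\qquad \beta_j(\tau)=1-\frac{\operatorname{depth}(j^-)+\tau}{D}.$$

For every stage $s$, it multiplies the account of the current pair by

$$1+\kappa Y_j(z_{j,s}-\pi_j).\tag{1}$$

A pair enters dispute permanently when one of its accounts reaches $W^*$. Since $|Y_j|\le3$, every factor lies in $[1/2,3/2]$. The quadratic term in $Y_j$ prevents the adversary from hiding a bias behind inflated variance.

The verifier never inspects an activation or evaluates a layer.

### 3.2 Theoretical Analysis

> **Theorem 3.1 (Verified gradients).** Fix any adversary and any adaptive rule for choosing queries $\theta_1,\theta_2,\dots$. Given the past, and unless the protocol has aborted, each query takes at most $(1+\alpha)^2B$ rounds in expectation and is answered with probability at least $1-\alpha$.
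>
> There is an event $\mathcal E$ of probability at least $1-\delta$ on which the protocol never aborts and no two honest workers enter dispute. For every $N$, the answers $\hat v_t$ satisfy
>
> $$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{t\le N\text{ answered}}\|\hat v_t-\nabla F(\theta_t)\|\Big]\le\frac{\sigma}{\sqrt{(1-\gamma)dB}}\big((1+14\alpha)N+dM\big),$$
>
> where $M=(1+\gamma p)^2\big(\ln(4pd/\delta)/(\alpha(1-\gamma))\big)^C$.

The prefactor is the usual error bound for $(1-\gamma)d$ clean pipelines, and $M$ does not depend on $N$. The proof uses neither the smoothness of $F$ nor the chain structure of the network. It applies to any fixed pattern of relayed communication among $p$ roles.

> **Theorem 3.2 (Minimax round complexity).** Let $\gamma\le0.99$ and $\varepsilon^2\le c\min\{L\Delta,\sigma^2/d\}$. Then
>
> $$T^*\le C\frac{L\Delta\sigma^2}{d\varepsilon^4}+C\min\Big\{(1+\gamma p)^2\ln^C(4pd),\frac{L\Delta}{\varepsilon^2}\Big\}\frac{\sigma^2}{\varepsilon^2}.$$
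>
> If also $\gamma\min\{p,d\}\ge C\ln^2(4pd)$, then
>
> $$T^*\ge c\frac{L\Delta\sigma^2}{d\varepsilon^4}+c\min\Big\{\frac{(\gamma p)^2}{\ln^3(4pd)},\frac{L\Delta}{\varepsilon^2}\Big\}\frac{\sigma^2}{\varepsilon^2}.$$

The lower bound covers all randomized protocols. It holds even when the first and last stages are honest, the intermediate layers are orthogonal matrices, and the attackers alter only activations and never communicate.

> **Theorem 3.3 (Public routes).** Under all the hypotheses of Theorem 3.2, suppose that the adversary is told each round's routes. Then
>
> $$T^*\ge c\min\Big\{\frac{e^{\gamma(p-2)/4}}{d},\frac{L\Delta}{\varepsilon^2}\Big\}\frac{\sigma^2}{\varepsilon^2}.$$

Thus, with public routes, the volunteers in a sufficiently deep pipeline provide at most a constant speedup over the anchors.

## 4 Related Work

**Security of Pipeline Parallel Training.** The closest work is Sentinel (Dolatabadi et al., 2026). Its formal model assumes an honest majority and does not use anchors. Lu et al. (2024) detect attacks by duplicating work. Replay can be complicated by numerical nondeterminism (Badash et al., 2026). Crossover requires honest workers to agree only in distribution.

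**Byzantine Robustness in Data Parallel Training.** The nonconvex bounds of Allen-Zhu et al. (2021) and Karimireddy et al. (2021) contain Byzantine terms of order $\gamma^2\varepsilon^{-4}$ and $\gamma\varepsilon^{-4}$, respectively. Gorbunov et al. (2022) reach the attack-free leading term by recomputing randomly selected gradients. These works allow better-informed adversaries than we do, but each gradient has a single author. We borrow centered clipping from Karimireddy et al. Validation against trusted samples appears in Zeno (Xie et al., 2019). Random geometric batch sizes come from multilevel Monte Carlo, which Dorfman et al. (2024) apply to Byzantine learning.

**Fingerprinting and Secure Computation.** Fingerprinting codes are due to Boneh and Shaw (1998), and Tardos (2008) found their optimal quadratic length. Our exchange bits use the bias distribution of Peter et al. (2024), and identity (3) below is a form of the fingerprinting lemma. Bounding an attack by the total score available before accusation follows Laarhoven et al. (2013) and Steinke and Ullman (2015). Keeping disputed pairs apart is dispute control (Beerliová-Trubíniová and Hirt, 2006). The additions here are the use of routes as codewords and the combination of tree, ladder and quadratic score. This combination controls vector errors under a variance bound alone, with a round overhead that depends only polylogarithmically on $d$.

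## 5 Conclusion

One trusted worker per stage and secret routing suffice for duplication-free training at the attack-free leading rate. For deep pipelines, the additional cost is quadratic in the expected number of attackers on a route, and this is optimal up to logarithms.

**Limitations.** The logarithmic factors are large, and we report no experiments. The model excludes timing side channels, corruption of new workers during training, and hardware differences that make honest workers distinguishable. The verifier must receive parameter gradients. Our guarantees concern gradient error and stationarity, and do not rule out backdoors.

## References

- Z. Allen-Zhu, F. Ebrahimian, J. Li, D. Alistarh. Byzantine-resilient non-convex stochastic gradient descent. ICLR, 2021.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023. arXiv:1912.02365.
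- E. Badash, D. Boneh, I. Komargodski, M. Srivastava. Hawkeye: Reproducing GPU-level non-determinism. arXiv:2603.20421, 2026.
- Z. Beerliová-Trubíniová, M. Hirt. Efficient multi-party computation with dispute control. TCC, 2006.
- D. Boneh, J. Shaw. Collusion-secure fingerprinting for digital data. IEEE Trans. Inf. Theory, 1998.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.
- H. M. Dolatabadi et al. Sentinel: Stagewise integrity verification for pipeline parallel decentralized training. arXiv:2603.03592, 2026.
- R. Dorfman, N. Yehya, K. Levy. Dynamic Byzantine-robust learning: Adapting to switching Byzantine workers. ICML, 2024.
- S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim., 2013.
- E. Gorbunov, A. Borzunov, M. Diskin, M. Ryabinin. Secure distributed training at scale. ICML, 2022.
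- S. P. Karimireddy, L. He, M. Jaggi. Learning from history for Byzantine robust optimization. ICML, 2021.
- T. Laarhoven, J. Doumen, P. Roelse, B. Škorić, B. de Weger. Dynamic Tardos traitor tracing schemes. IEEE Trans. Inf. Theory, 2013.
- L. Lu et al. Position: Exploring the robustness of pipeline-parallelism-based decentralized training. ICML, 2024.
- N. Peter, E. Tsfadia, J. Ullman. Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting codes. COLT, 2024.
- M. Ryabinin, T. Dettmers, M. Diskin, A. Borzunov. SWARM parallelism: Training large models can be surprisingly communication-efficient. ICML, 2023.
- T. Steinke, M. Nasr, M. Jagielski. Privacy auditing with one (1) training run. NeurIPS, 2023.
- T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT, 2015.
- G. Tardos. Optimal probabilistic fingerprint codes. J. ACM, 2008.
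- C. Xie, O. Koyejo, I. Gupta. Zeno: Distributed stochastic gradient descent with suspicion-based fault-tolerance. ICML, 2019.

# Appendix

Appendix A answers two questions about the model. Appendix B proves the upper bounds, and Appendix C proves the lower bounds.

## A Frequently Asked Questions

**Q1: Why not let the anchors recompute a few microbatches?** When exact replay is available, that is simpler, and our lower bound does not apply. With private dropout or stochastic rounding, honest executions disagree. A comparison then needs a tolerance, within which an attacker can introduce bias. Crossover needs no such tolerance.

**Q2: Are the anchors needed?** Yes. Without them, the verifier may have to wait exponentially long for a clean route. This follows from the proof of Theorem 3.3, as noted at the end of Appendix C.

## B Theoretical Guarantees and Their Proofs

### B.1 Honest Workers and the Betting Budget

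Call stage $s$ *exposed* for edge $j$ if either of the two groups that staff this edge at stage $s$ contains a malicious worker.

**Lemma B.1 (Grouping).** With probability at least $1-\delta/2$, every volunteer group contains at least $k$ honest workers and every edge has at most $P$ exposed stages. In that case a staffing exists whenever no honest pair is in dispute.

*Proof.* For $K=d$, the first claim is deterministic. Otherwise, the Chernoff bound for sampling without replacement gives failure probability at most $e^{-\alpha^2(1-\gamma)K/2}\le\delta/(4pd)$ per group. There are at most $pd$ groups.

For a fixed edge, stages are exposed independently, each with probability at most $2K\gamma$. Since $P$ is at least six times the expected count, the count exceeds $P$ with probability at most $2^{-P}\le\delta/(4d)$. A union bound finishes the first assertion.

Working upward from the leaves, call a worker *eligible* if each child group contains $k$ workers not in dispute with it, one of whom is eligible. By induction, every honest worker is eligible. Starting from the anchor and making these choices downward produces a staffing. ∎

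For the rest of Appendix B, fix a grouping with these properties.

**Lemma B.2 (Routing symmetries).** Consider a tested edge $j$ in one probe, and fix all other routing choices of the query.

1. If both workers at stage $s$ are honest, the joint law of the query's outputs does not depend on $z_{j,s}$.
2. The law under $z_j=(1,\dots,1)$ is the law under $z_j=(0,\dots,0)$ with the outputs of streams $j$ and $j^-$ in that probe exchanged.

*Proof.* Attach honest workers' private randomness to the microbatch and stage. In the first case, flipping the bit changes only which honest worker applies the common rule. No message content changes, and neither does the adversary's view.

In the second case, also exchange the samples and private randomness of the two streams. This preserves their joint law. Every worker then receives the same messages as under $z_j=0$. ∎

**Lemma B.3 (Soundness).** With probability at least $1-\delta/2$, no honest pair ever enters dispute.

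*Proof.* Each account receives at most one bet per query. For an honest pair, Lemma B.2(1) shows that $Y_j$ is independent of $z_{j,s}$ given the past, $J$, the marks and the $\tau$'s. Hence (1) has conditional mean 1, and the account is a nonnegative martingale. By Ville's inequality, it ever reaches $W^*$ with probability at most $1/W^*$. There are at most $(I+1)mpK^2$ accounts. ∎

For the analysis, continue each query hypothetically through level $I+1$. The variable $J$ is independent of the past and of this full ladder. The real query is a prefix of the ladder, because the adversary is not told $J$ in advance and disputes are updated only afterward.

In the full ladder, define

$$X_{i,j}=\sum_{s\text{ exposed for }j}\ln\big(1+\kappa Y_j(z_{j,s}-\pi_j)\big),\qquad Z_i=\frac{4\Lambda}{q\kappa m}\sum_{j=1}^mn_jX_{i,j},$$

with $X_{i,j}=0$ if edge $j$ is not tested at level $i$. Write $Z_{t,i}$ for the value in query $t$, and set it to zero after an abort.

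**Lemma B.4 (Budget).** Let $Z^*=72\Lambda^2D^2P^2K^2\ln(2W^*)/q$. For every $N$ and $i\le I$,

$$\sum_{t\le N}\mathbb EZ_{t,i}\le Z^*/\rho_{i+1}.$$

*Proof.* An account is used only while it is below $W^*$, so it never exceeds $2W^*$. At most $PK^2$ accounts belong to level $i$, edge $j$ and an exposed stage. The sum of $X_{i,j}$ over queries with $J>i$ is the sum of their logarithms. It is therefore at most $PK^2\ln(2W^*)$.

Since $\sum_jn_j=\sum_j\operatorname{depth}(j)\le mD$, every execution satisfies $\sum_{t\le N}\mathbf 1\{J_t>i\}Z_{t,i}\le Z^*$. Take expectations and use the independence of $J_t$. ∎

### B.2 Gradient Error Forces the Accounts to Grow

In this subsection, condition on the history before a query and write $\mu=\nabla F(\theta)$. For a fixed level $i\le I$, define the lane potential

$$\phi_j=\langle y_j,U_i(v_i)\rangle+\Big(1-\frac{\operatorname{depth}(j)}D\Big)\|y_j\|^2 .$$

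**Lemma B.5 (One edge).**

$$\mathbb EX_{i,j}\ge\frac{q\kappa}{2\Lambda}\,\mathbb E\Big[w_j(S)\big(\phi_j-\phi_{j^-}-12pe^{-\Lambda}\big)\Big].$$

*Proof.* Fix $S'$ with $w:=w_j(S')>0$. No edge of $S'$ touches $j$ or $j^-$. Adding the mark $j$ therefore makes edge $j$ tested and leaves the other tests unchanged.

Let $\mathbb E_\tau$ denote expectation given $S=S'\cup\{j\}$ and $\tau_j=\tau$. Put

$$a(\tau)=\mathbb E_\tau\langle y_{j^-},U_i(v(S'))\rangle,\qquad Q(\tau)=\mathbb E_\tau\|y_{j^-}\|^2 .$$

We have $Y_j^2\le9w\|y_{j^-}\|^2$, and $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. Hence

$$\mathbb E_\tau X_{i,j}\ge\kappa\sum_{s=1}^p\mathbb E_\tau[Y_j(z_{j,s}-\pi_j)]-9\kappa^2PwQ(\tau).\tag{2}$$

Here the sum may include the unexposed stages, since their terms vanish by Lemma B.2(1).

Differentiating the product Bernoulli law gives, for any $f:\{0,1\}^p\to\mathbb R$,

$$\frac{d}{d\tau}\mathbb E_\tau f(z_j)=2\Lambda\sum_{s=1}^p\mathbb E_\tau[f(z_j)(z_{j,s}-\pi_j)].\tag{3}$$

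The outputs depend on $\tau$ only through $z_j$, so (3) applies to $a$ and $Q$. Since $18\kappa\Lambda P=1/D=-\beta_j'$, inequality (2) becomes

$$\mathbb E_\tau X_{i,j}\ge\frac{\kappa w}{2\Lambda}\Big(a'+\beta_jQ'-\frac QD\Big)=\frac{\kappa w}{2\Lambda}(a+\beta_jQ)'(\tau).$$

Integrate over $\tau\in[0,1]$. It remains to identify the two endpoint values.

- At $\tau=0$, all bits are zero except with probability at most $pe^{-\Lambda}$. With all bits zero, the routing has the same law as under the marks $S'$. So $(a+\beta_jQ)(0)$ is within $6pe^{-\Lambda}$ of $\mathbb E[\phi_{j^-}\mid S=S']$.
- At $\tau=1$, all bits are one except with probability at most $pe^{-\Lambda}$. Both $j$ and $j^-$ lie in $A(S')$, so $v(S')$ is symmetric in their outputs. By Lemma B.2(2), $(a+\beta_jQ)(1)$ is within $6pe^{-\Lambda}$ of $\mathbb E[\phi_j\mid S=S']$.

Finally, $\Pr(S=S'\cup\{j\})=q\Pr(S=S')$. Summing over $S'$ proves the lemma, because all other marked sets give $X_{i,j}=0$. ∎

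**Lemma B.6 (One probe).** Let $\ell_0=1/r_0$ and $\ell_i=2/r_i$ for $i\ge1$. For $i\le I$,

$$\mathbb E\big[G_i\langle v_i-\mu,U_i(v_i)\rangle\big]\le\ell_i\nu^2\alpha^{2i}+\frac{3\sigma^2}{\alpha b_i\lambda_i}+12Dpe^{-\Lambda}\lambda_i+\lambda_i\mathbb EZ_i .$$

*Proof.* Write $A=A(S)$, and let $\bar\phi$ be the mean of $\phi_j$ over $A$. Telescoping along the paths to the root gives

$$\sum_{j=1}^m\frac{2n_j}mw_j(S)(\phi_j-\phi_{j^-})=G_i(\bar\phi-\phi_0),\qquad\sum_{j=1}^m\frac{2n_j}mw_j(S)\le D.$$

Lemma B.5 therefore implies

$$\mathbb E[G_i(\bar\phi-\phi_0)]\le\mathbb EZ_i+12Dpe^{-\Lambda}.\tag{4}$$

Suppose $G_i=1$. Put $U=U_i(v_i)$ and $h=g_0-\bar g$. Dropping the nonnegative quadratic terms in $\bar\phi$ gives

$$\lambda_i(\bar\phi-\phi_0)\ge\langle v_i-\mu,U\rangle-\langle g_0-\mu,U\rangle+\langle h-\lambda_iy_0,U\rangle-\lambda_i\|y_0\|^2 .$$

We have $\|U\|\le2$, $\|y_0\|\le\|h\|/\lambda_i$, and $\|h-\lambda_iy_0\|=(\|h\|-\lambda_i)_+\le\|h\|^2/(4\lambda_i)$. Thus

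$$\langle v_i-\mu,U\rangle\le\lambda_i(\bar\phi-\phi_0)+\langle g_0-\mu,U\rangle+\frac{3\|h\|^2}{2\lambda_i}.\tag{5}$$

Condition on a marked set with $G_i=1$. Then $0\in A$, so stream 0 visits only anchors. Its mean $g_0$ is independent of $\bar g$, the other streams and the other levels. In particular, $\mathbb E\|h\|^2\le2\sigma^2/(\alpha b_i)$.

Let $v^\circ$ be $v_i$ computed with $\mu$ in place of $g_0$. Then $\mathbb E\langle g_0-\mu,U_i(v^\circ)\rangle=0$ and $\|v_i-v^\circ\|\le\|g_0-\mu\|/|A|$. Since $U_i$ is $\ell_i$-Lipschitz,

$$\mathbb E\langle g_0-\mu,U\rangle\le\frac{\ell_i\sigma^2}{(1-\alpha)mb_i}=\ell_i\nu^2\alpha^{2i}.$$

Combine these estimates with (4) and (5). ∎

**Lemma B.7 (One query).** We have $\Pr(G_i=0)\le\alpha/(I+1)$ for every $i$, and

$$(1-\alpha)\,\mathbb E\big[G_0\|v_0-\mu\|\big]\le(1+9\alpha)\nu+\sum_{i=0}^I\lambda_i\mathbb EZ_i .$$

*Proof.* A given lane lies outside $A(S)$ with probability at most $q(D+1)(2k+1)=\alpha^2/(I+1)$. If $G_i=0$, more than an $\alpha$ fraction of the lanes lie outside it. Markov's inequality gives the first claim.

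Since each $\psi_i$ is odd,

$$\sum_{i=0}^{I+1}G_i\langle v_i-\mu,U_i(v_i)\rangle=\sum_{i=0}^IG_iG_{i+1}\langle v_i-v_{i+1},\psi_i(v_i-v_{i+1})\rangle .$$

On the right, use $\langle x,\psi_i(x)\rangle\ge\|x\|-r_i/4$ and $\sum_ir_i/4\le\nu/2+\alpha\nu$.

On the left, the last term has expectation at most $\mathbb E\|v_{I+1}-\mu\|\le\sigma/\sqrt{b_{I+1}}\le\alpha\nu$. Apply Lemma B.6 to the other terms. The parameters satisfy

$$\sum_{i=0}^I\ell_i\nu^2\alpha^{2i}\le\frac\nu2+2\alpha\nu,\qquad\sum_{i=0}^I\frac{3\sigma^2}{\alpha b_i\lambda_i}\le3\alpha\nu,\qquad12Dpe^{-\Lambda}\sum_{i=0}^I\lambda_i\le\alpha\nu .$$

Consequently,

$$\sum_{i=0}^I\mathbb E\big[G_iG_{i+1}\|v_i-v_{i+1}\|\big]\le(1+8\alpha)\nu+\sum_{i=0}^I\lambda_i\mathbb EZ_i .$$

The triangle inequality gives

$$G_0G_1\cdots G_I\|v_0-\mu\|\le\sum_{i=0}^IG_iG_{i+1}\|v_i-v_{i+1}\|+\|v_{I+1}-\mu\|.$$

The product $G_1\cdots G_I$ depends only on later marks. It is independent of $(G_0,v_0)$ and has mean at least $1-\alpha$. Taking expectations proves the lemma. ∎

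### B.3 Convergence Analysis

**Proof of Theorem 3.1.** The probability of an answer is bounded in Lemma B.7. The expected number of rounds is at most

$$(1+\alpha)\Big(B+\sum_{i=1}^{I+1}\rho_ib_i\Big)=(1+\alpha)^2B.$$

Let $\mathcal E$ be the intersection of the events in Lemmas B.1 and B.3. For each grouping allowed by Lemma B.1, sum Lemma B.7 over the queries and apply Lemma B.4. Since $\lambda_i/\rho_{i+1}=(I+1)^2m\nu\alpha^{-5}$, the expected total error is at most

$$\frac{\nu}{1-\alpha}\Big((1+9\alpha)N+(I+1)^3\alpha^{-5}mZ^*\Big).$$

Restricting to $\mathcal E$ can only decrease it. Now use $(1-\alpha)^2(1-\gamma)d\le m\le d$ and $(1+9\alpha)(1-\alpha)^{-5/2}\le1+14\alpha$.

Each of $I$, $D$, $K$, $\Lambda$, $1/q$, $\ln W^*$ and $P/(1+\gamma p)$ is at most a fixed power of $\ln(4pd/\delta)/(\alpha(1-\gamma))$. This gives the stated value of $M$. ∎

**Proof of the upper bound in Theorem 3.2.** Take $\alpha=\delta=1/20$ and $\epsilon_0=\varepsilon/140$, and set

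$$B=20\Big\lceil\frac{\sigma^2}{(1-\gamma)d\epsilon_0^2}\Big\rceil,\qquad\eta=\frac{\epsilon_0}L,\qquad N=\Big\lceil\frac{L\Delta}{\epsilon_0^2}+dM\Big\rceil .$$

Start at $\theta_1=0$. After a nonzero answer, set $\theta_{t+1}=\theta_t-\eta\hat v_t/\|\hat v_t\|$. Otherwise leave $\theta_t$ unchanged. At every answered query, smoothness gives

$$F(\theta_{t+1})\le F(\theta_t)-\eta\|\nabla F(\theta_t)\|+2\eta\|\hat v_t-\nabla F(\theta_t)\|+L\eta^2/2 .$$

Summing and applying Theorem 3.1 yields

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{t\le N\text{ answered}}\|\nabla F(\theta_t)\|\Big]\le\frac\Delta\eta+\frac{NL\eta}2+2\epsilon_0(1.7N+dM)\le\frac{\varepsilon N}{20}.$$

Output $\theta_t$ for a uniform $t\le N$. Each of the following has probability at most $1/20$:

- $\mathcal E$ fails;
- $\mathcal E$ holds and query $t$ is skipped;
- $\mathcal E$ holds, query $t$ is answered, and $\|\nabla F(\theta_t)\|>\varepsilon$;
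- the run needs more than $20(1+\alpha)^2NB$ rounds.

Hence $T^*=O(NB)=O(L\Delta\sigma^2/(d\varepsilon^4)+M\sigma^2/\varepsilon^2)$. Alternatively, SGD on the anchors alone needs $O(L\Delta\sigma^2/\varepsilon^4)$ rounds (Ghadimi and Lan, 2013). Use the better of the two protocols. ∎

## C Proofs of the Lower Bounds

We reduce training to a game in which the verifier must find routes with few attackers. Auxiliary symbols in this appendix are unrelated to those of Section 3.1.

### C.1 A Hard Pipeline

We use the function of Carmon et al. (2020). With $x_0=1$, let

$$F_n(x)=\sum_{i=1}^n\varphi(x_{i-1},x_i),\qquad\varphi(a,b)=\Psi(-a)\Phi(-b)-\Psi(a)\Phi(b),$$

where $\Psi(a)=\exp(1-(2a-1)^{-2})$ for $a>1/2$, $\Psi(a)=0$ otherwise, and $\Phi(b)=\sqrt e\int_{-\infty}^be^{-u^2/2}du$. Both $\varphi$ and its gradient are bounded, and both vanish when $|a|\le1/2$. Lemma 2 of Arjevani et al. (2023) gives the following:

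- $F_n(0)-\inf F_n\le12n$;
- $\nabla F_n$ is $152$-Lipschitz, and $\|\nabla F_n\|_\infty\le23$;
- if $|x_n|\le1$, some $j$ satisfies $|x_j|\le1$ and $|\partial_jF_n(x)|>1$.

The next two steps adapt the noise and rotation constructions of these papers.

**Noise.** Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 0 on $[-1/4,1/4]$ and to 1 outside $(-1/2,1/2)$. Define

$$H(x)=\sum_{i=1}^n\varphi(x_{i-1},x_i)\Big(1-\chi\big(\|(\chi(x_l))_{l\ge i}\|\big)\Big),\qquad f(x,\xi)=F_n(x)+\Big(\frac\xi r-1\Big)H(x).$$

Term $i$ of $H$ can have nonzero gradient only if $|x_{i-1}|>1/2$ and $|x_l|<1/2$ for all $l\ge i$. At most one index qualifies, and its second factor is Lipschitz with an absolute constant. Hence $\|\nabla H\|\le C_0$ for an absolute $C_0$. For $\xi\sim\mathrm{Bernoulli}(r)$, the function $f$ has mean $F_n$ and gradient variance at most $C_0^2/r$.

Inspecting $F_n$, $H$ and $F_n-H$ term by term shows, for $\xi\in\{0,1\}$, that

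$$\text{on }\{x:|x_l|<1/4\text{ for all }l>k\},\quad f(\cdot,\xi)\text{ depends only on }(x_l)_{l\le k+\xi}.\tag{6}$$

**Rotation and scaling.** Let $V$ be a uniformly random matrix with $n$ orthonormal columns in $\mathbb R^{D'}$. Put $R=230\sqrt n$ and $\Pi(u)=u/\sqrt{1+\|u\|^2/R^2}$. The sample loss is

$$\mathcal L(\theta,\xi)=\frac{620\varepsilon^2}L\Big(f(V^\top\Pi(u),\xi)+\frac{\|u\|^2}{10}\Big),\qquad u=\frac{L\theta}{310\varepsilon}.$$

Choose $n=\lfloor L\Delta/(7440\varepsilon^2)\rfloor\ge1$ and $1/r=\lfloor\sigma^2/(4C_0^2\varepsilon^2)\rfloor\ge2$. The Jacobian of $\Pi$ is

$$\frac{\mathrm{Id}-\Pi(u)\Pi(u)^\top/R^2}{\sqrt{1+\|u\|^2/R^2}}.$$

It has norm at most 1 and is $(3/R)$-Lipschitz. Thus $F=\mathbb E_\xi\mathcal L$ is $L$-smooth, has gap at most $\Delta$, and has gradient variance at most $\sigma^2$.

Writing $x=V^\top\Pi(u)$, we also have

$$|x_n|\le1\implies\|\nabla F(\theta)\|>\varepsilon.\tag{7}$$

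Indeed, suppose $\|u\|\le R/2$, and take $j$ from the third property above. The component of $\nabla F/(2\varepsilon)$ along $V_j$ has magnitude at least $\frac2{\sqrt5}(1-\frac1{20})-\frac{\sqrt5}{10}>\frac12$. If $\|u\|>R/2$, then $\|\nabla F\|/(2\varepsilon)\ge R/10-\frac2{\sqrt5}\cdot23\sqrt n>2$.

**The network.** A *token* is an element of $\{1,\dots,1/r\}\times\{1,\dots,N'\}$. It is *informative* if its first coordinate is 1. Let $E_0,\dots,E_{p-1}$ be independent uniform bijections from tokens to the standard basis of $\mathbb R^{N'/r}$.

A sample is $E_0$ applied to a uniform token. Stage $s<p$ is the frozen permutation matrix $E_sE_{s-1}^{-1}$. The last stage holds $\theta$ and maps its input $h$ to $\mathcal L(\theta,\chi(\langle w,h\rangle))$, where $w$ indicates the codes of informative tokens under $E_{p-1}$. Since $\chi'(0)=\chi'(1)=0$, all backward messages are zero.

Let $p'=p-2$. Corrupt each volunteer in the $p'$ middle stages independently with probability $\gamma/2$. Some stage exceeds its allowance with probability at most $pe^{-\gamma d/6}\le1/10$.

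An attacker *suppresses* a microbatch by sending the code of a fresh uniform uninformative token. A route *succeeds* if an informative token reaches the last stage. We consider only adversaries whose suppression decisions depend on the corrupted set, the routes and fresh coins. In the corresponding *routing game*, a player chooses disjoint routes in each round and observes only which ones succeed.

**Lemma C.1 (Reduction).** Suppose every player has probability at most $1/5$ of obtaining $n$ successes in $T$ rounds. Then $T^*>T$.

*Proof.* Modify the training experiment in two ways.

First, read the codes at each boundary successively from an independent uniform ordering of the basis. By sampling the $E_s$ lazily, this can be coupled to agree with the real experiment until two freshly drawn tokens coincide. That event has probability tending to zero as $N'\to\infty$.

Second, let $k_t$ be the number of successes before round $t$. Evaluate $\mathcal L(\cdot,\xi)$ and its gradient in that round with all columns $V_l$, $l>k_t+\xi$, set to zero. By (6), this changes nothing as long as every query satisfies

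$$|\langle V_l,\Pi(u)\rangle|<1/4\quad\text{for all }l>k_t.\tag{8}$$

In the modified experiment, the history depends on $V$ only through its first $k_t$ columns. Each remaining column is conditionally uniform on the unit sphere of their orthogonal complement. Chebyshev's inequality bounds the probability of any violation of (8), including at the output point, by $16R^2n(T+1)/(D'-n)$.

Choose $N'$ and $D'$ so that these two exceptional events have total probability at most $1/10$. The modified experiment is a player of the routing game, with $V$ and the orderings as private randomness. By (7) and (8), the protocol finds an $\varepsilon$-stationary point with probability at most $1/5+1/10$.

A protocol with success probability $2/3$ on every admissible instance would succeed with probability at least $\frac23\cdot\frac9{10}$. This is a contradiction. ∎

### C.2 The Quadratic Bound

Let every attacker suppress each microbatch independently with probability $\lambda$, and set

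$$\lambda=\frac{12\ln d}{\gamma p'},\qquad\ell=\lceil2\ln(pd^2)\rceil .$$

The hypotheses of Theorem 3.2 ensure $p\ge4$, $d\ge2$ and $\ell\lambda\le1/2$. A route containing $h$ attackers succeeds with probability $r(1-\lambda)^h$.

Call a route *long* if it uses volunteers in at least $p'/2$ middle stages. In each round, at most one route is not long, because two such routes would share an anchor.

**Lemma C.2 (Attackers remain hidden).** If $T\le1/(6\ell\lambda^2r)$, every player has at most $4rT$ expected successes in $T$ rounds.

*Proof.* Fix the player's randomness. Let $\omega_a$ indicate whether middle-stage volunteer $a$ is malicious. Fix all the other indicators, and let $P_0,P_1$ be the laws of the transcript under $\omega_a=0,1$.

At most one route per round contains $a$. If its success probability under $P_0$ is $\pi\le r\le1/2$, then under $P_1$ it is $\pi(1-\lambda)$. The conditional $\ell$-th moment of that round's likelihood ratio under $P_0$ is

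$$
\begin{aligned}
&\pi(1-\lambda)^{-\ell}+(1-\pi)\Big(1+\frac{\pi\lambda}{1-\pi}\Big)^{-\ell}\\
&\qquad\le\pi(1+\ell\lambda+2\ell^2\lambda^2)+(1-\pi-\pi\ell\lambda+\pi\ell^2\lambda^2)\le1+3r\ell^2\lambda^2 .
\end{aligned}
$$

Multiplying over the rounds gives

$$\mathbb E_{P_0}(P_0/P_1)^\ell\le e^{3Tr\ell^2\lambda^2}\le e^{\ell/2}.\tag{9}$$

Order the volunteers. The function $(x,y)\mapsto x^{\ell+1}y^{-\ell}$ is jointly convex. Therefore (9) remains true when we condition only on the indicators preceding $a$ and average over those following it.

By Markov's inequality, the event $P_0/P_1>e$ has probability at most $e^{-\ell/2}$ under $P_0$, and hence also under $P_1$. Outside this event, Bayes' rule gives

$$\Pr(\omega_a=1\mid\omega_{<a},\text{transcript})\ge\frac{\gamma/2}{\gamma/2+e(1-\gamma/2)}\ge\frac\gamma6 .$$

We now use a stochastic domination argument of the kind used by Steinke et al. (2023). Given the transcript, generate the $\omega_a$ in order by comparing independent uniform variables with these conditional probabilities. Comparing the same variables with $\gamma/6$ gives i.i.d. bits $\omega'_a$ that are independent of the transcript. We have $\omega\ge\omega'$ coordinatewise except with probability at most $pd\,e^{-\ell/2}\le1/d$.

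The routes are functions of the transcript. Hence each of the $d+1$ route slots in a round is long and successful with probability at most

$$r\Big((1-\lambda\gamma/6)^{p'/2}+\frac1d\Big)\le\frac{2r}d .$$

Including the one possible route that is not long, a round has at most $r+2r(d+1)/d\le4r$ expected successes. ∎

**Proof of the lower bound in Theorem 3.2.** Lemmas C.1 and C.2, with Markov's inequality, give

$$T^*\ge\frac1r\min\Big\{\frac n{20},\frac1{6\ell\lambda^2}\Big\}\ge c\,\frac{\sigma^2}{\varepsilon^2}\min\Big\{\frac{L\Delta}{\varepsilon^2},\frac{(\gamma p)^2}{\ln^3(4pd)}\Big\}.$$

Every round also has at most $(d+1)r$ expected successes. So $T^*\ge n/(5(d+1)r)\ge cL\Delta\sigma^2/(d\varepsilon^4)$. Average the two bounds. ∎

### C.3 Public Routes

**Proof of Theorem 3.3.** Let the attackers suppress every microbatch on a long route and behave honestly on any other route. Compare this with the game in which long routes never succeed.

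In the comparison game, there are at most $rT$ expected successes, and the player's choices are independent of the corrupted set. The two games agree until a long route is both free of attackers and given an informative sample. For each route slot, this has probability at most $r(1-\gamma/2)^{p'/2}$. The probability of $n$ successes is therefore at most

$$\frac{rT}n+T(d+1)r\,e^{-\gamma p'/4}.$$

This is at most $1/5$ whenever $T\le\frac1{10r}\min\{n,e^{\gamma p'/4}/(d+1)\}$. Lemma C.1 completes the proof. ∎

Without anchors, every route uses $p'$ middle-stage volunteers, and this attack needs no knowledge of the routes. The same comparison bounds the probability of even one success by $Tdr\,e^{-\gamma p'/2}$, which answers Q2.
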